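\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\numberwithin{equation}{section}

\begin{document}
\title{The Fisher term in the quantum maximum entropy principle --
sharp bounds for Boltzmann statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sharp bound is proved for the von Neumann entropy of a quantum state with finite second moments of position and momentum. It involves the kinetic energy and the Shannon and Fisher information of the position density, and it is saturated only by thermal and ground states of harmonic oscillators. The entropic Golden-Thompson inequality and the logarithmic Sobolev inequality are its two extreme cases. For Boltzmann statistics, the maximum entropy at a given density is then written as the Shannon term minus $\kappa_1$ times the Fisher term. For every density with finite variance and finite Fisher information, $k_BT\kappa_1$ is shown to fall monotonically from $\hbar^2/8m$ to $\hbar^2/24m$ as the temperature grows. For locally integrable potentials that are bounded below, an upper bound on the partition function follows which is exact for all harmonic systems. If the classical Gibbs density has finite variance, the Wigner-Kirkwood correction is obtained with no smoothness assumption.
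\end{abstract}

\maketitle

\section{Introduction}

The maximum entropy principle of Jaynes \cite{Jay} draws its strength from the uniqueness of the quantity to be maximized. V\'an \cite{Van} asked what remains of this uniqueness when the information measure may also depend on the gradient of the probability density $f$. He found that isotropy and additivity allow only
\be
-\kappa\int f\ln f\,dx-\kappa_1\int\frac{|\nabla f|^2}{f}\,dx ,
\label{van}
\ee
a Boltzmann-Gibbs-Shannon term together with a Fisher term. This raised three questions in his paper: what physics produces the second term, how large $\kappa_1$ is, and why quantum mechanics contains the Fisher term but not the Shannon term.

There is a natural place to look for answers. One can apply the principle of Jaynes to a quantum system in a heat bath, prescribe its position density, and maximize over everything else. The resulting functional of $f$ is used in thermal density functional theory \cite{Mer} and in quantum hydrodynamics \cite{DR}. It is isotropic and additive, but it is not local. For smooth, slowly varying densities the expansion of Wigner and Kirkwood \cite{WK} formally reduces it to \eqref{van} with $\kappa=1$ and $k_BT\kappa_1=\hbar^2/24m$ \cite{Per}. The Schr\"odinger ground state requires $\hbar^2/8m$, three times as much. Neither statement controls the functional at a given temperature.

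Two sharp inequalities have long been available. The first is that of Golden, Thompson and Symanzik \cite{GTS}. In the entropic form of Dolbeault, Felmer, Loss and Paturel \cite{DFLP} (see also \cite{FL}) it amounts to $\kappa_1\ge0$, and it is sharp in the classical limit. The second is the logarithmic Sobolev inequality of Stam and Gross \cite{Stam}, which is sharp for pure Gaussian states. Frank \cite{Fra} compares the two and points out that the first does not give the second. For the kinetic energy alone, the Fisher (von Weizs\"acker) term is a lower bound at all temperatures \cite{DT}.

The closest recent result concerns fermions in high dimension. It is a kinetic energy bound with a positive von Weizs\"acker correction whose optimal coefficient tends to $1/3$ \cite{Lift}. The linearized form \eqref{lin} of our inequality is its Boltzmann counterpart and can presumably be recovered from it by tensor powers, so no priority is claimed for that form.

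Here we find the exact nonlinear relation between the entropy, the kinetic energy and the two terms of \eqref{van}. The next section proves it and determines all cases of equality. In the third section we deduce the optimal bounds on $\kappa_1$ at every temperature, and prove that $k_BT\kappa_1$ moves monotonically between the two values above. The fourth section treats partition functions. Throughout, the particles are distinguishable. The dimension $n$ is arbitrary, so $\R^n$ may be the configuration space of many interacting particles.

\section{Shannon and Fisher information of quantum states: a sharp inequality}

A state is a positive operator $\gamma=\sum_j\lambda_j|\psi_j\rangle\langle\psi_j|$ of unit trace on $L^2(\R^n)$, where $(\psi_j)$ is an orthonormal basis. With $p_k=-i\partial_k$, its density, entropy and kinetic energies are
\[
f_\gamma=\sum_j\lambda_j|\psi_j|^2,\qquad
S(\gamma)=-\sum_j\lambda_j\ln\lambda_j,\qquad
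K_k(\gamma)=\sum_j\lambda_j\|p_k\psi_j\|^2 .
\]
For a probability density $f$ we put
\[
h(f)=-\int f\ln f,\qquad I_k(f)=4\int(\partial_k\sqrt f)^2 ,
\]
and we write $K=\sum_kK_k$ and $I=\sum_kI_k$.

A density is called {\em admissible} if $\int|x|^2f$ and $I(f)$ are finite. Then $f\in L^q$ for some $q>1$ by the Sobolev inequality, and $f\ln f$ is integrable. A state is called admissible if $\int|x|^2f_\gamma$ and $K(\gamma)$ are finite. Its entropy is then finite, because its oscillator energy is. Moreover $f_\gamma\in W^{1,1}$, and the Schwarz inequality gives $0<I_k\le4K_k$, so $f_\gamma$ is admissible.

For numbers $0<I\le 4K$ define
\be
\Sigma(K,I)=\frac12\int_0^1\ln\Big[\frac{e}{2\pi}\Big(K-\frac{z^2}{4}I\Big)\Big]dz
=g\Big(\sqrt{K/I}\Big)-\frac12\ln\frac{2\pi e}{I},
\label{Sigma}
\ee
where $g(\nu)=(\nu+\frac12)\ln(\nu+\frac12)-(\nu-\frac12)\ln(\nu-\frac12)$. The first expression shows that $\Sigma$ is jointly concave. By an {\em oscillator state} we mean a tensor product of Gibbs states or ground states of operators $p_k^2+\omega_k^2(x_k-\bar x_k)^2$. The frequency, centre and temperature may depend on $k$.

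\medskip\noindent{\bf Theorem 1.} {\em Every admissible state $\gamma$, with density $f$, satisfies
\be
S(\gamma)\le h(f)+\frac12\sum_{k=1}^n\int_0^1
\ln\Big[\frac{e}{2\pi}\Big(K_k(\gamma)-\frac{z^2}{4}I_k(f)\Big)\Big]dz .
\label{main}
\ee
Equality holds if and only if $\gamma$ is an oscillator state.}
\medskip

For the pure state $\sqrt f$ we have $S=0$ and $4K_k=I_k$. Then \eqref{main} becomes $h\ge\frac12\sum_k\ln(2\pi e/I_k)$, the inequality of Stam and Gross. In general, Jensen's inequality in $z$ and $\ln X\le X-1$ give, for every $\tau>0$,
\be
S(\gamma)-\tau K(\gamma)\le h(f)-\frac n2\ln(4\pi\tau)-\frac{\tau}{12}I(f).
\label{lin}
\ee
Without its last term, \eqref{lin} is the inequality of \cite{DFLP}, which we use in Step 3.

The proof follows the diffusion method of Stam, which was adapted to quantum systems in \cite{KS}. Here only the momentum diffuses, so $h$ and $I$ stay fixed. Step 1 combines Bogoliubov's inequality, a convexity argument of Falk-Bruch type \cite{FB}, and the fact that quantum Fisher information dominates the classical one \cite{BC}. Related comparisons of thermal and quantum fluctuations appear in \cite{FR}.

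\medskip\noindent{\em Step 1: a Cram\'er-Rao inequality.}
Fix an admissible state and a coordinate $k$, and omit the index $k$ from $x,p,K,I$. Sums run over the pairs $(j,l)$ with $\lambda_j+\lambda_l>0$. Put
\[
m_{jl}=\frac{\lambda_j+\lambda_l}{2},\qquad
r_{jl}=\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}.
\]
Let $A$ be either $p$ or multiplication by a real function in $L^2(f\,dx)$. For $\lambda_l>0$ set $A_{jl}=\langle\psi_j,A\psi_l\rangle$ and $A_{lj}=\overline{A_{jl}}$. Then $\sum m_{jl}|A_{jl}|^2=\sum_l\lambda_l\|A\psi_l\|^2$. Differentiating $f$ term by term gives, for real $b\in L^2(f\,dx)$, the absolutely convergent sum
\be
\int b\,\partial_kf=-2i\sum m_{jl}\,r_{jl}\,p_{jl}\,b_{lj}.
\label{comm}
\ee
Let $\langle\cdot\rangle$ denote the average with the probability weights $m_{jl}|p_{jl}|^2/K$.

First take $b=v:=\partial_kf/f$. The left side of \eqref{comm} and $\sum m_{jl}|v_{jl}|^2$ both equal $I$. The Schwarz inequality therefore gives
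\be
\langle r^2\rangle\ge\frac{I}{4K}.
\label{cs1}
\ee

Next take $b=x$, so that the left side of \eqref{comm} is $-1$. Introduce
\[
\ell(y)=\frac{\sqrt y}{\artanh\sqrt y}=\Big(\int_0^1\frac{dz}{1-z^2y}\Big)^{-1},
\qquad 0\le y\le1 .
\]
This function is strictly decreasing. It is concave, being a harmonic mean of affine functions. The concavity is strict, because $\ell$ is analytic on $(0,1)$ and not affine. The logarithmic mean of $\lambda_j$ and $\lambda_l$ equals $m_{jl}\ell(r_{jl}^2)$. Define
\[
J_k(\gamma)=\sum(\lambda_j-\lambda_l)\ln\frac{\lambda_j}{\lambda_l}\;|x_{jl}|^2\in[0,\infty],
\]
with $\infty\cdot0=0$. If $J_k$ is finite, then $x_{jl}=0$ whenever one of the two eigenvalues vanishes. The Schwarz inequality on the remaining pairs yields
\be
1\le J_k\,K\,\langle\ell(r^2)\rangle .
\label{cs2}
\ee
By Jensen's inequality and \eqref{cs1},
\be
\langle\ell(r^2)\rangle\le\ell(\langle r^2\rangle)\le\ell(I/4K).
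\label{jen}
\ee
Hence, whether $J_k$ is finite or not,
\be
J_k(\gamma)\ge\int_0^1\frac{dz}{K_k-z^2I_k/4}=2\,\partial_K\Sigma(K_k,I_k).
\label{CR}
\ee

\medskip\noindent{\em Step 2: diffusion of the momentum.}
Write $\gamma^\xi=e^{i\xi\cdot x}\gamma e^{-i\xi\cdot x}$. Let $q_t$ be the centred Gaussian density on $\R^n$ with variance $t$ in each direction, and let $\xi_t$ have this law. The state $\gamma_t=\E\gamma^{\xi_t}$ has the kernel $\gamma(x,y)e^{-t|x-y|^2/2}$. Its density is $f$, and $K_k(\gamma_t)=K_k(\gamma)+t$. By concavity of the entropy, $S_t:=S(\gamma_t)$ is nondecreasing.

We need two properties of the relative entropy $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ \cite{OP}. Since $-\Tr\rho\ln\sigma$ is affine in $\rho$, every state $\sigma$ satisfies
\be
\E D(\gamma_t^{\xi_s}\|\sigma)=S_{t+s}-S_t+D(\gamma_{t+s}\|\sigma).
\label{donald}
\ee
Monotonicity of $D$ under channels gives, for probability densities $q$ and $q'$,
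\be
D\Big(\int q(\eta)\rho^\eta d\eta\,\Big\|\int q'(\eta)\sigma^\eta d\eta\Big)
\le\int q\ln\frac{q}{q'}+D(\rho\|\sigma).
\label{dpi}
\ee

Let $t>0$. By \eqref{dpi}, $D(\gamma_{t+s}\|\gamma_t)\le\int q_{t+s}\ln(q_{t+s}/q_t)=O(s^2)$. In the eigenbasis of $\gamma_t$,
\[
D(\gamma_t^\xi\|\gamma_t)=\sum|\langle\psi_j,e^{i\xi\cdot x}\psi_l\rangle|^2
\Big(\lambda_l\ln\frac{\lambda_l}{\lambda_j}-\lambda_l+\lambda_j\Big),
\]
and every term is nonnegative. For $j\ne l$ and $\xi=\sqrt s\,\zeta$, the squared matrix element divided by $s$ tends to $|\sum_k\zeta_k(x_k)_{jl}|^2$ as $s\to0$. Now use \eqref{donald} with $\sigma=\gamma_t$, apply Fatou's lemma, and symmetrize in $j$ and $l$. Wherever $S_t$ is differentiable, this gives
\be
S_t'\ge\frac12\sum_kJ_k(\gamma_t)\ge\sum_k\partial_K\Sigma(K_k+t,I_k).
\label{rate}
\ee

\medskip\noindent{\em Step 3: integration.}
The increment of a nondecreasing function is at least the integral of its derivative. Therefore
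\[
F(t)=S_t-h(f)-\sum_k\Sigma(K_k+t,I_k)
\]
is nondecreasing on $[0,\infty)$. The inequality of \cite{DFLP}, applied to $\gamma_t$ with $\tau=1/(2t)$, gives
\[
S_t-h(f)\le\frac n2\ln\frac{et}{2\pi}+\frac{K(\gamma)}{2t}.
\]
Also $\Sigma(K_k+t,I_k)=\frac12\ln(et/2\pi)+o(1)$ as $t\to\infty$. Thus $F(0)\le\lim_{t\to\infty}F(t)\le0$, which is \eqref{main}.

\medskip\noindent{\em Step 4: equality.}
An oscillator state has a Gaussian density with variances $1/I_k$, and its entropy is $\sum_kg(\sqrt{K_k/I_k})$. By \eqref{Sigma} it gives equality. All values $0<I_k\le4K_k$ occur in this way.

Conversely, suppose that $F(0)=0$. Then $F\equiv0$. Fix $t>0$. By \eqref{rate}, the inequalities \eqref{cs1}, \eqref{cs2} and \eqref{jen} are equalities for the state $\gamma_t$ and every $k$. We work in the eigenbasis of $\gamma_t$.

Equality in \eqref{jen} means that $|r_{jl}|$ takes a single value $r$ on the pairs with $p_{jl}\ne0$. Here $0<r<1$, since $r^2=I_k/4(K_k+t)$. Equality in \eqref{cs1} gives $v_{jl}=c\,r_{jl}p_{jl}$ for a constant $c$. Equality in \eqref{cs2} gives $x_{jl}\ln(\lambda_j/\lambda_l)=c'p_{jl}$, with $c'\ne0$, when both eigenvalues are positive. When one of them vanishes, $x_{jl}=p_{jl}=v_{jl}=0$. Finally, $r_{jl}\ln(\lambda_j/\lambda_l)=2r\artanh r$ is constant on the pairs with $p_{jl}\ne0$.

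It follows that there is a constant $a_k$ such that
\[
w_k=\frac{\partial_kf}{f}+a_kx_k
\]
has no matrix elements between different eigenvalues. The constant is real, because both matrices are Hermitian. So the commuting multiplication operators $w_1,\dots,w_n$ preserve each eigenspace with positive eigenvalue. These spaces have finite dimension, and we may choose their bases so that $w_k\psi_j=c_{jk}\psi_j$.

Fix one of the vectors $c=(c_{j1},\dots,c_{jn})$ that occur. Let $f_c\in W^{1,1}$ be the sum of $\lambda_j|\psi_j|^2$ over the corresponding $j$. It equals $f$ on the set $\{w=c\}$ and vanishes elsewhere. Gradients of Sobolev functions agree almost everywhere on a set where the functions agree. Hence $\partial_kf_c=(c_k-a_kx_k)f_c$ on $\R^n$, and $f_c$ is a Gaussian with diagonal covariance. In particular it is positive everywhere, so $f=f_c$.

There is then an oscillator state with the same $f$ and $K_k$ as $\gamma$. If it differed from $\gamma$, the average of the two states would violate \eqref{main}, by strict concavity of $S$. This completes the proof. \hfill$\square$

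\section{Maximum entropy at given density: the coefficient of the Fisher term}

For particles of mass $m$ at temperature $T$ put $\tau=\hbar^2/(2mk_BT)$. The heat bath loses the entropy $\tau K$ when it supplies the kinetic energy. The principle of Jaynes thus assigns to an admissible density the entropy
\be
\cS_\tau(f)=\frac n2\ln(4\pi\tau)+\sup\{S(\gamma)-\tau K(\gamma):\ \gamma\ \text{admissible},\ f_\gamma=f\}.
\label{jaynes}
\ee
The constant is chosen so that the same construction in classical phase space gives $h(f)$. This functional meets the two requirements of \cite{Van}, in integrated form.
\begin{enumerate}
\item {\em Isotropy.} Rotations act unitarily and preserve $K$.
\item {\em Additivity.} We have $\cS_\tau(f_1f_2)=\cS_\tau(f_1)+\cS_\tau(f_2)$ for independent subsystems. Product states give one inequality, and subadditivity of $S$ gives the other.
\end{enumerate}
To compare it with \eqref{van}, define the number $\kappa_1(\tau,f)$ by
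\be
\cS_\tau(f)=h(f)-\kappa_1(\tau,f)\,I(f).
\label{kappa}
\ee

The lower bound on $\kappa_1$ will involve
\[
\phi(y)=\min_{K\ge y/4}\{K-\Sigma(K,y)\}-\tfrac12\ln4\pi,\qquad y>0 .
\]
This function is convex, because $\Sigma$ is jointly concave. The minimum lies where $2K\ell(y/4K)=1$. Putting $y/4K=\tanh^2u$, we find $K=\frac u2\coth u$ and
\be
y=2u\tanh u,\qquad
\phi(y)=\frac12\Big(1-u\coth u+\ln\frac{\sinh2u}{2u}\Big),\qquad
\phi'(y)=\frac{u-\tanh u}{4u\tanh^2u}.
\label{phi}
\ee
Thus $\phi(0+)=0$, and $\phi'$ increases strictly from $1/12$ to $1/4$.

\medskip\noindent{\bf Theorem 2.} {\em Let $f$ be an admissible density.
\begin{enumerate}
\item[(a)] For every $\tau>0$,
\be
\frac{\tau}{12}I(f)<\sum_k\phi(\tau I_k(f))\le\kappa_1(\tau,f)\,I(f)\le\frac\tau4I(f).
\label{sandwich}
\ee
Among admissible densities with a prescribed value of $I$, the minimum of $\kappa_1I$ is $n\phi(\tau I/n)$, attained by the isotropic Gaussian. The supremum is $\tau I/4$.
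\item[(b)] The ratio $\kappa_1(\tau,f)/\tau$ tends to $1/12$ as $\tau\to0$, and to $1/4$ as $\tau\to\infty$.
\item[(c)] This ratio is a nondecreasing function of $\tau$.
\end{enumerate}}

The last inequality in \eqref{sandwich} is a Boltzmann analogue of the kinetic energy bound proposed for fermions by March and Young \cite{MY}. We begin the proof by constructing states whose density is exactly $f$.

\medskip\noindent{\em Trial states.}
Let $U\in C_c^\infty(\R^n)$ be real, let $H=-\tau\Delta+U$, and let $G_s(x,y)$ be the kernel of $e^{-sH}$. By the Feynman-Kac formula, with $X$ a standard Brownian bridge,
\be
G_s(x,y)=\frac{e^{-|x-y|^2/4\tau s}}{(4\pi\tau s)^{n/2}}\,
\E\exp\Big(-s\int_0^1U\big((1-z)x+zy+\sqrt{2\tau s}\,X_z\big)dz\Big).
\label{FK}
\ee
Put $a(x)^2=f(x)/G_1(x,x)$. The operator $R=ae^{-H/2}$ is Hilbert-Schmidt, and $\Gamma=RR^*$ is a state with density $f$.

The kernel of $R$ is $\sqrt{f(x)}\,e_x(y)$, where $e_x=G_{1/2}(x,\cdot)/\sqrt{G_1(x,x)}$. This is a real unit vector in $L^2$ with bounded derivative in $x$. Since $e_x$ is orthogonal to its derivatives,
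\be
K(\Gamma)=\frac{I(f)}4+\int f\,\|\nabla_xe_x\|^2dx
=\frac{I(f)}4+\int f\;\nabla_x\!\cdot\!\nabla_y\ln G_1(x,y)\big|_{y=x}dx.
\label{trialK}
\ee

The Araki-Lieb-Thirring inequality \cite{ALT} states that $\Tr(BAB)^s\le\Tr B^sA^sB^s$ for bounded positive $A,B$ and $s\ge1$. Apply it to $B=e^{-H/2}$ and $A=\min(a^2,M)$, and let $M\to\infty$. This gives
\[
\Tr\Gamma^s\le\int f^s\,\frac{G_s(x,x)}{G_1(x,x)^s}\,dx .
\]
Both sides equal $1$ at $s=1$, so we may compare their right derivatives there. Differentiation under the integral is allowed, because $f\ln f$ and some power $f^q$, $q>1$, are integrable. We obtain
\be
S(\Gamma)\ge h(f)+\int f\,\big[(1-\partial_s)\ln G_s(x,x)\big]_{s=1}dx.
\label{trialS}
\ee
For $U=0$, the kernel of $\Gamma$ is $\sqrt{f(x)f(y)}\,e^{-|x-y|^2/4\tau}$, and
\be
K(\Gamma)=\frac{I(f)}4+\frac n{2\tau},\qquad
S(\Gamma)\ge h(f)+\frac n2\ln\frac{e}{4\pi\tau}.
\label{free}
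\ee

\medskip\noindent{\em Proof of (a).}
The last inequality in \eqref{sandwich} follows from \eqref{free}, and the first from \eqref{phi}. The middle one follows from Theorem 1 and the identity $\Sigma(\tau K,\tau I)=\Sigma(K,I)+\frac12\ln\tau$. It is an equality for a Gaussian with diagonal covariance, as the oscillator state with the minimizing $K_k$ shows. Convexity of $\phi$ now gives the minimum at fixed $I$.

For the supremum, fix a compactly supported admissible density. Let $f_L$ and $f_\delta$ be its dilations by a large factor $L$ and a small factor $\delta$, translated to have disjoint supports. Put $f=(1-\varepsilon)f_L+\varepsilon f_\delta$, where $\varepsilon$ is chosen so that $I(f)$ has the prescribed value $I$. Then $\varepsilon I(f_\delta)\to I$ as $L\to\infty$ and $\delta\to0$.

Take any admissible state with density $f$ and delete its blocks connecting the two supports. This preserves $f$ and $K$ and does not decrease $S$. The mixing entropy then appears in both $S$ and $h$, and it cancels. Applying \eqref{sandwich} to each block, we get
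\[
\kappa_1(\tau,f)\,I\ge\varepsilon\sum_k\phi(\tau I_k(f_\delta)).
\]
The right side tends to $\tau I/4$, because $\phi(y)/y\to1/4$ as $y\to\infty$.

\medskip\noindent{\em Proof of (b).}
The limit $\tau\to\infty$ follows at once from \eqref{sandwich}. For $\tau\to0$ we expand \eqref{FK} at fixed $U$. Each component of the bridge satisfies $\E\int_0^1X_z^2dz=1/6$ and $\E(\int_0^1X_zdz)^2=1/12$. Hence
\begin{align*}
\ln G_s(x,x)&=-\frac n2\ln(4\pi\tau s)-sU-\frac{\tau s^2}{6}\Delta U+\frac{\tau s^3}{12}|\nabla U|^2+o(\tau),\\
\nabla_x\!\cdot\!\nabla_y\ln G_1\big|_{y=x}&=\frac n{2\tau}-\frac16\Delta U+o(1).
\end{align*}
All derivatives of $U$ are bounded. So both expansions are uniform in $x$, and the first may be differentiated in $s$ near $s=1$. Inserting them into \eqref{trialK} and \eqref{trialS}, we find
\[
\limsup_{\tau\to0}\frac{\kappa_1(\tau,f)\,I(f)}{\tau}
\le\frac{I(f)}4-\frac16\int f\,(2\Delta U-|\nabla U|^2).
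\]
By the formula of Donsker and Varadhan \cite{DV}, the supremum of the last integral over $U\in C_c^\infty$ is $I(f)$. The upper limit is therefore at most $I(f)/12$, which matches \eqref{sandwich}.

\medskip\noindent{\em Proof of (c).}
Let $\gamma$ be admissible with density $f$. In the notation of Step 2, define
\[
N_t=\frac{2\pi}{e}\exp\Big[\frac2n\big(S_t-h(f)\big)\Big].
\]
We claim the entropy power inequality
\be
N_t\ge N_0+t .
\label{epi}
\ee

First we show that $N_t\ge t$. Put $\chi_j=\sqrt{\lambda_j}\,\psi_j/\sqrt f$, and extend these functions to the set $\{f=0\}$ so that $\sum_j|\chi_j|^2=1$ everywhere. The channel $A\mapsto\sum_j\chi_jA\bar\chi_j$ preserves both the trace and the identity, so it does not decrease the entropy. It maps the state $\Gamma$ of \eqref{free}, taken at $\tau=1/(2t)$, to $\gamma_t$. Hence $N_t\ge t$.

Next we use the argument of Stam in integrated form, as De Palma and Trevisan do \cite{KS}. For $w>0$ and $0\le\alpha\le1$,
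\[
\gamma_{t+w}^\xi=\int q_w\big(\eta-(1-\alpha)\xi\big)\,(\gamma_t^{\alpha\xi})^\eta\,d\eta .
\]
Compare this state with $\sigma=\int q_w(\eta)(\gamma_{t+\alpha^2s})^\eta d\eta$ by means of \eqref{dpi}. Average over $\xi=\xi_s$ and use \eqref{donald} on both sides. The result is
\be
S_{t+w+s}-S_{t+w}\le S_{t+\alpha^2s}-S_t+\frac{n(1-\alpha)^2s}{2w}.
\label{stam}
\ee
The choice $\alpha=0$ shows that $S_t$ is locally Lipschitz for $t>0$.

Let $t>0$ be a point of differentiability. By \eqref{rate} we may write $S_t'=n/(2\mu)$ with $0<\mu<\infty$. Choosing $\alpha=\mu/(\mu+w)$ in \eqref{stam} gives
\[
S'_{t+w}\le\frac{n}{2(\mu+w)}\qquad\text{for almost every }w>0 .
\]
Integration yields $N_{t+w}\le N_t(1+w/\mu)$. Since $N_{t+w}\ge w$ for all $w$, we must have $N_t/\mu\ge1$. But $N_t/\mu=N_t'$, and $N_t$ is nondecreasing on $[0,\infty)$. This proves \eqref{epi}.

Finally, put $\theta=1/(2\tau)$. The definitions \eqref{jaynes} and \eqref{kappa} can be rewritten as
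\[
\frac{\kappa_1(\tau,f)\,I(f)}{\tau}
=\inf_{f_\gamma=f}\Big\{K(\gamma)-n\theta-n\theta\ln\frac{N_0}{\theta}\Big\}.
\]
Replace $\gamma$ by $\gamma_t$ and $\theta$ by $\theta+t$. The difference $K-n\theta$ does not change. By \eqref{epi} and concavity of the logarithm,
\[
(\theta+t)\ln\frac{N_t}{\theta+t}\ge(\theta+t)\ln\frac{N_0+t}{\theta+t}\ge\theta\ln\frac{N_0}{\theta}.
\]
The infimum is therefore nonincreasing in $\theta$, that is, nondecreasing in $\tau$. \hfill$\square$

\section{Partition functions in the canonical ensemble}

Let $V$ be a locally integrable potential, bounded below and measured in units of $k_BT$. We compare the quantum and classical partition functions
\[
Z_\tau=\Tr e^{\tau\Delta-V},\qquad Z^{\rm cl}_\tau=(4\pi\tau)^{-n/2}\int e^{-V}dx ,
\]
where the operator is defined by its quadratic form. The Gibbs variational principle states that
\be
\ln Z_\tau=\sup_\gamma\Big\{S(\gamma)-\tau K(\gamma)-\int Vf_\gamma\Big\}.
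\label{gibbs}
\ee
The supremum may be taken over admissible states. Since $C_c^\infty$ is a form core, finite rank states with eigenfunctions in $C_c^\infty$ already suffice.

Let $\phi^*(c)=\sup_{y>0}(cy-\phi(y))$. This vanishes for $c\le1/12$, and it is positive and finite for $1/12<c<1/4$.

\medskip\noindent{\bf Theorem 3.} {\em Let $V$ be locally integrable and bounded below.
\begin{enumerate}
\item[(a)] For all $c_1,\dots,c_n\in[0,1/4)$ and every real $C^1$ vector field $b$,
\be
Z_\tau\le\frac{e^{\sum_k\phi^*(c_k)}}{(4\pi\tau)^{n/2}}
\int\exp\Big[-V+\tau\sum_kc_k(b_k^2-2\partial_kb_k)\Big]dx .
\label{Zbound}
\ee
For $V=\sum_ku_k^2x_k^2/\tau$ with $u_k>0$, equality holds with $c_k=\phi'(y_k)$ and $b_k=y_kx_k/\tau$, where $y_k=2u_k\tanh u_k$. In particular, the prefactor is optimal whenever all $c_k$ lie in $(1/12,1/4)$.
\item[(b)] Suppose that $\int(1+|x|^2)e^{-V}<\infty$, and let $f_0=e^{-V}/\int e^{-V}$. Then
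\be
\lim_{\tau\to0}\frac1\tau\ln\frac{Z_\tau^{\rm cl}}{Z_\tau}=\frac1{12}I(f_0)\in(0,\infty].
\label{WK}
\ee
The limit is finite if and only if $e^{-V/2}\in H^1(\R^n)$.
\end{enumerate}}

\noindent{\em Proof.} (a) Take a finite rank state with eigenfunctions in $C_c^\infty$, and let $f$ be its density. By \eqref{sandwich},
\[
S-\tau K\le h(f)-\frac n2\ln(4\pi\tau)+\sum_k\big(\phi^*(c_k)-\tau c_kI_k(f)\big).
\]
Expanding $\int(2\partial_k\sqrt f+b_k\sqrt f)^2\ge0$ gives $-I_k\le\int f(b_k^2-2\partial_kb_k)$. Now \eqref{Zbound} follows from \eqref{gibbs} and the classical inequality $h(f)+\int fW\le\ln\int e^W$.

For the quadratic potential both sides factorize, so let $n=1$. From \eqref{phi} we have
\[
u^2-cy^2=\frac y2,\qquad \phi^*(c)=cy-\phi(y),\qquad \phi(y)+cy=\frac12\ln\frac{\sinh2u}{2u}.
\]
The right side of \eqref{Zbound} is then $e^{-\phi(y)-cy}/\sqrt{2y}=1/(2\sinh u)$, which equals $Z_\tau$.

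(b) By \eqref{gibbs} and \eqref{kappa},
\[
\ln\frac{Z_\tau^{\rm cl}}{Z_\tau}
=\inf_{f\ \rm admissible}\Big\{\int f\ln\frac f{f_0}+\kappa_1(\tau,f)\,I(f)\Big\}.
\]
If $I(f_0)$ is finite, take $f=f_0$. Theorem 2(b) shows that the upper limit in \eqref{WK} is at most $I(f_0)/12$.

For the lower limit, consider a sequence $\tau\to0$ along which the quotient in \eqref{WK} has a finite limit. Choose $f_\tau$ within $\tau^2$ of the infimum. Then $\int f_\tau\ln(f_\tau/f_0)\to0$, so $\sqrt{f_\tau}\to\sqrt{f_0}$ in $L^2$. Consequently $I(f_0)\le\liminf I(f_\tau)$. Since $\kappa_1\ge\tau/12$ for every density, the limit along the sequence is at least $I(f_0)/12$. \hfill$\square$

\medskip
For $V\in C^2$, the choice $c_k=1/12$ and $b=\nabla V$ in \eqref{Zbound} gives
\be
Z_\tau\le(4\pi\tau)^{-n/2}\int\exp\Big[-V-\frac\tau6\Delta V+\frac\tau{12}|\nabla V|^2\Big]dx .
\ee
The first Wigner-Kirkwood correction, when placed in the exponent, is thus a rigorous bound at every temperature. The integral may diverge for steep potentials, and a truncated field $b$ can then be used.

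The effective potentials of Giachetti and Tognetti and of Feynman and Kleinert \cite{FKl} bound $Z_\tau$ from below and are exact for harmonic systems. Inequality \eqref{Zbound} is an upper bound with the same property.

\section{Conclusions}

The two terms of \eqref{van} were singled out by axioms. We have seen that, together with the kinetic energy, they give a sharp bound on the entropy of every admissible quantum state. They also enclose the exact maximum entropy functional from both sides, with constants independent of the dimension.

For distinguishable particles, this answers the questions of \cite{Van}. The Fisher term measures the quantum cost of imposing a density profile. For each admissible density its coefficient satisfies
\[
\frac{\hbar^2}{24m}<k_BT\,\kappa_1\le\frac{\hbar^2}{8m},
\]
and $k_BT\kappa_1$ passes monotonically from the upper value to the lower one as $T$ grows. In the free energy, the Shannon term carries the factor $k_BT$, while the coefficient of the Fisher term stays in this interval. This is why only the Fisher term survives at zero temperature.

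The diffusion used in the proofs does not preserve the symmetric or the antisymmetric subspace. We have not determined the corresponding sharp bounds for Bose or Fermi statistics.

\end{document}
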